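\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\crefname{fact}{Fact}{Facts}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbf E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
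\newcommand{\braa}[1]{\langle\!\langle #1|}

\title{Learning Structured Quantum Circuits\\Without Inverse Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when inverse queries are needed to learn a structured $n$-qubit unitary $U$ in diamond distance. Grewal and Liang showed that if $U^\dagger gU$ has at most $s$ Pauli terms for every $g$ in a known generating set of the Pauli group, then $\poly(n,s)/\eps^2$ queries to $U$ \emph{and} $U^\dagger$ suffice. We prove that the inverse is unnecessary. Under the same hypothesis, $\wt O(n^3s^2/\eps+n^5s^4)$ queries to $U$ alone suffice, in polynomial time. In particular, a near-Clifford circuit followed by a shallow circuit can be learned from forward queries in polynomial time. For the opposite order we obtain quasipolynomial time, and polynomial time when the depth and the number of non-Clifford gates are constant.

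We also sharpen the two primitives behind their framework. For unitaries whose Pauli spectrum lies in a subgroup of size $2^k$, with $k\le n$, the query complexity is $\Theta(k2^k/\eps)$ without the inverse and $\Theta(2^k/\eps)$ with it. For unitaries with $s$ Pauli terms, we reduce the number of forward queries from $O(s^2/\eps^2)$ to $O(s^2\log s/\eps)$.
\end{abstract}

\tableofcontents

\section{Introduction}

When can a quantum process be learned by an experimenter who cannot run it backwards? For an arbitrary $n$-qubit unitary $U$, the restriction costs only a constant factor: Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} proved that accuracy $\eps$ in diamond distance takes $\Theta(4^n/\eps)$ queries, with or without $U^\dagger$. For tasks that should cost far less than the dimension, the restriction can matter. For example, the speedups of amplitude amplification and estimation disappear without the inverse~\cite{TW}.

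Grewal and Liang~\cite{GL} found one condition that explains the efficient learnability of many circuit classes: the Heisenberg-evolved operators $U^\dagger gU$ have few Pauli terms as $g$ ranges over a generating set. Their learner runs tomography on each unitary $U^\dagger gU$, so every experiment calls $U^\dagger$. They ask whether the inverse can be avoided for compositions of shallow and near-Clifford circuits, and observe that a negative answer would give a candidate separation between weak and strong pseudorandom unitaries. In this work, we remove the inverse from their framework.

\subsection{The Inverse-Free Framework}

An operator is \emph{$s$-sparse} if its Pauli expansion has at most $s$ terms. It has \emph{Pauli dimension} at most $k$ if those terms lie in a subgroup of size $2^k$, in which case it is also $2^k$-sparse. A \emph{forward query} is one uncontrolled application of $U$.

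\begin{theorem}[Informal version of \cref{thm:main}]\label{thm:intro-main}
Let $G$ be a known generating set of Pauli operators, and suppose that $U^\dagger gU$ is $s$-sparse for every $g\in G$. There is a polynomial-time algorithm that makes
\[
O\Big(\Big(\frac{n^3s^2}{\eps}+n^5s^4\Big)\log\frac{ns}{\delta}\Big)
\]
forward queries and, with probability at least $1-\delta$, outputs a circuit of size $\poly(n,s)$ whose channel is $\eps$-close to $U$ in diamond distance.
\end{theorem}

This strengthens the main theorem of~\cite{GL} in three ways. It uses no inverse queries. It achieves the Heisenberg scaling $1/\eps$ under the sparsity hypothesis, where that theorem has $1/\eps^2$. In its formal version, it also allows each $U^\dagger gU$ to be only approximately sparse. Our polynomial is not smaller in every regime. With inverse queries, \cite[Remark 8.6]{GL} gives $\wt O(n^3L^2s^2/\eps^2)$ for sparsity $s$ and $\wt O(n^2L2^k/\eps)$ for dimension $k$, where $L\le 2n$ depends on $G$.

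The second theorem of~\cite{GL} concerns unitaries whose own spectrum is simple. For dimension $k$, it leaves a gap between $O(k2^k/\eps)$ forward queries and a lower bound of $\Omega(2^k/\eps)$. We close this gap in both access models, and we improve the bound for sparsity.

\begin{theorem}[Informal version of \cref{thm:dimension,thm:sparse,thm:lower}]\label{thm:intro-primitives}
Learning a unitary of Pauli dimension $k\le n$ requires $\Omega(k2^k/\eps)$ forward queries. For every $k\le 2n$, $O(2^k/\eps)$ queries to $U$ and $U^\dagger$ suffice. An $s$-sparse unitary can be learned in polynomial time from $O(s^2\log s/\eps)$ forward queries.
\end{theorem}

Thus the factor $k$ is necessary for forward queries, as conjectured in~\cite[Section 6.2]{GL}, and the inverse removes it. For $s$-sparse unitaries, the earlier bounds were $O(s^2/\eps^2)$ forward queries and, by way of~\cite{vACGN}, $\wt O(s^{3/2}/\eps)$ queries with the inverse~\cite[Section 7]{GL}. Honjani and Heidari~\cite{HH} treat nearly sparse unitaries with $\wt O(s^6/\eps^4)$ queries.

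\subsection{Applications}

\paragraph{Compositions of shallow and near-Clifford circuits}
Without $U^\dagger$, the two orders of composition are different problems.

\begin{theorem}[Informal version of \cref{cor:applications,thm:CQ,rem:CQ-queries}]\label{thm:intro-apps}
Let $Q$ be a depth-$d$ circuit and let $C$ be a Clifford circuit with $t$ additional single-qubit gates. Both $QC$ and $CQ$ can be learned from $2^{O(2^d+t)}\poly(n)/\eps$ forward queries. For $QC$, the running time is polynomial whenever $2^d+t=O(\log n)$. For $CQ$, a second forward-only algorithm runs in polynomial time for constant $d$ and $t$, and in quasipolynomial time for $d=O(\log\log n)$ and $t=O(\log n)$.
\end{theorem}

The range $2^d+t=O(\log n)$ is the one in which the bound of~\cite[Theorem 9.11]{GL}, with inverses, is polynomial. The closest forward-only results that we know are due to Aguilar, Jerbi, Eisert, and Bittel~\cite{AJEB} and Haug~\cite{Haug}. They learn Clifford-scrambled product states, and unitaries whose Choi states have that form. In their setting there may be unknown Cliffords on both sides, but the middle layer must be a tensor product. With a shallow circuit in its place, the method of~\cite{AJEB} meets a problem resembling learning parity with noise. We avoid that problem by choosing the inputs to $U$.

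\paragraph{Further applications}
We also obtain polynomial-time forward-only learners for a Clifford circuit followed by a matchgate circuit, and for a Clifford circuit followed by $O(\log n)$-time evolution under a one-dimensional local Hamiltonian. The latter class is only approximately sparse.

\subsection{Technical Overview}

\paragraph{Finding the support}
With forward queries we cannot apply $A=U^\dagger gU$, but we can measure it, by applying $U$ and measuring $g$. On the Bell state labeled $y$, the expectation of $A\otimes A$ is a function of $y$ whose Fourier coefficients are, up to known signs, the squared Pauli coefficients of $A$. Since we choose $y$, the Goldreich--Levin algorithm~\cite{GoL} finds the large ones. Bell measurements on two copies are a standard way to estimate squared Pauli coefficients~\cite{HKP21}, and Caro~\cite{Caro} estimates specified entries of a Pauli transfer matrix from Choi states. Goldreich--Levin methods have been applied to unitaries that one can query directly~\cite{MO} and to Pauli channels~\cite{FO}. Here they locate the large coefficients of an observable that can only be measured.

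\paragraph{Reaching Heisenberg scaling}
From rough estimates of all the operators $U^\dagger gU$, we compile an approximate inverse of $U$, using the swap identity of~\cite{HLB,GL}. Let $B$ be our estimate of $A$. Since $gUB=U\cdot AB$, the circuits $U$ and $gUB$ differ by exactly the residual $AB$, and one forward query runs them in superposition. We repeat this $p$ times, undoing $U$ approximately each time. The error of the approximate inverse is common to both branches and cancels to first order, while $A-B$ is amplified by $p$. We estimate this difference, truncate to $s$ terms, and thereby halve the error. Amplifying a residual is the idea behind the bootstrap of~\cite{HKOT}, and refine-and-truncate loops appear in Hamiltonian learning~\cite{BLMT,SLO}. The two-branch comparison lets us use these ideas when $U$ itself is dense and $A$ cannot be applied.

\paragraph{The factor $k$}
A diagonal unitary on $k$ qubits has $2^k-1$ relative phases, and a learner must get all of them right. With inverse queries, amplitudes may contain positive and negative frequencies, so we can shape the estimation error to have essentially compact support. No union bound is then needed. With forward queries, amplitudes are holomorphic polynomials, which cannot concentrate so well on an arc. A quantitative form of this fact tensorizes and gives the lower bound.

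\subsection{Open Problems}

\paragraph{The opposite order}
Our answer to the question of~\cite{GL} is incomplete in one respect: we do not know a polynomial-time forward-only learner for $CQ$ when $d$ or $t$ grows. We also do not remove the inverse from the higher levels of their hierarchy~\cite[Section 8.2]{GL}.

\paragraph{Dependence on sparsity}
For $s$-sparse unitaries, the dependence on $\eps$ is now tight, but the lower bound remains $\Omega(s/\eps)$~\cite[Corollary 10.4]{GL}. Can the upper bound be made nearly linear in $s$? Can the additive term in \cref{thm:intro-main} be removed?

\section{Preliminaries}

Throughout, $\log$ is the natural logarithm, and accuracy and failure parameters lie in $(0,1/2)$. We write $W_x$, $x\in\F_2^{2n}$, for the Hermitian Pauli operators. Define $[x,y]$ and $q(x)$ by
\[
W_xW_y=(-1)^{[x,y]}W_yW_x,\qquad W_x^T=(-1)^{q(x)}W_x.
\]
For matrices of any dimension $N$, let $\langle A,B\rangle=\tr(A^\dagger B)/N$ and $\norm A_2=\langle A,A\rangle^{1/2}$. The Pauli coefficients of $A$ are $\wh A(x)=\langle W_x,A\rangle$, and $\supp(A)$ is the set on which they are nonzero. Thus $\norm A_2$ is the Euclidean norm of $\wh A$, and
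\[
\norm{XAY}_2\le\op X\norm A_2\op Y,\qquad \norm A_2\le\op A\le\sqrt{|\supp(A)|}\,\norm A_2 .
\]
Diamond distance is defined with the trace norm, without a factor $1/2$.

Circuits may use arbitrary one- and two-qubit gates, and we ignore the precision of classical arithmetic. A circuit $\mathsf V$ with ancillas \emph{block-encodes} the contraction $(\bra0\otimes I)\mathsf V(\ket0\otimes I)$. Composing circuits with fresh ancillas multiplies these contractions. We say that $\mathsf V$ \emph{implements} a unitary $V$ with error $\xi$ if $\op{\mathsf V(\ket0\otimes I)-\ket0\otimes V}\le\xi$. Such errors add under composition and do not grow when a control is added. Discarding the ancillas gives a channel within $2\xi$ of $V$ in diamond distance.

Let $\ket\Phi$ be the maximally entangled state and $\kett A=(A\otimes I)\ket\Phi$. Then $(X\otimes Y)\kett A=\kett{XAY^T}$, and the inner product of $\kett A$ with $\kett B$ is $\langle A,B\rangle$. The states $\kett{W_y}$ form the Bell basis.

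\begin{fact}\label{fact:bell}
The state $\kett{W_y}$ has eigenvalue $(-1)^{q(x)+[x,y]}$ under $W_x\otimes W_x$ and eigenvalue $(-1)^{q(y)}$ under $\mathrm{SWAP}$. For every matrix $A$,
\[
\braa{W_y}A\otimes A\kett{W_y}=\sum_x(-1)^{q(x)+[x,y]}\wh A(x)^2 .
\]
\end{fact}
\begin{proof}
We have $(W_x\otimes W_{x'})\kett{W_y}=(-1)^{q(x')}\kett{W_xW_yW_{x'}}$, which is orthogonal to $\kett{W_y}$ unless $x=x'$. Also $\mathrm{SWAP}\kett A=\kett{A^T}$.
\end{proof}

\begin{fact}\label{fact:direct}
Let $A$ be a traceless Hermitian unitary with a known circuit. Then $\langle W_z,UAU^\dagger\rangle$ can be estimated to within $\tau$, with probability $1-\delta$, from $O(\tau^{-2}\log(1/\delta))$ forward queries.
\end{fact}
\begin{proof}
Measuring $A$ on the maximally mixed state gives a uniform sign $b$ and the state $(I+bA)/2^n$. Apply $U$, measure $W_z$, multiply the outcome by $b$, and average over repetitions.
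\end{proof}

The next two lemmas are standard tools in sparse recovery and tomography.

\begin{lemma}[Truncation]\label{lem:truncate}
Let $z=\alpha+e+e'$, where $\alpha$ has at most $s$ nonzero entries. If $z'$ keeps the $s$ entries of $z$ of largest magnitude, then $\norm{z'-\alpha}_2\le2(\norm e_2+\sqrt{2s}\norm{e'}_\infty)$.
\end{lemma}
\begin{proof}
Let $T$ be the union of the supports of $\alpha$ and $z'$, so $|T|\le2s$. The vector $z'$ is a best $s$-term approximation of the restriction $z_T$. Hence $\norm{z'-\alpha}_2\le\norm{z'-z_T}_2+\norm{z_T-\alpha}_2\le2\norm{z_T-\alpha}_2$.
\end{proof}

\begin{lemma}[Estimating one column]\label{lem:column}
Given $O(\tau^{-2}\log(1/\tau\delta))$ copies of an $m$-qubit state $\sigma$, one can output, in time $\poly(m,1/\tau,\log(1/\delta))$, a sparse vector that with probability $1-\delta$ is within $\tau$ of $\bra x\sigma\ket0$ at every $x\ne0$.
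\end{lemma}
\begin{proof}
Measure $\lceil\tau^{-2}\log(2/\tau^2\delta)\rceil$ copies in the computational basis. With probability $1-\delta/2$, every $x$ with $\bra x\sigma\ket x\ge\tau^2$ appears. For the labels that do not appear, output $0$; this is accurate because $|\bra x\sigma\ket0|^2\le\bra x\sigma\ket x$. For each label that appears, $\bra x\sigma\ket0$ is a fixed linear combination of the fidelities of $\sigma$ with the four stabilizer states $(\ket0+i^j\ket x)/\sqrt2$. Clifford shadows~\cite{HKP20} estimate any $M$ stabilizer fidelities to within $\tau$, in polynomial time, from $O(\tau^{-2}\log(M/\delta))$ fresh copies.
\end{proof}

\section{Rounding via Linear Combination of Unitaries}

In this section, we turn a sparse approximation of a unitary into a circuit. Using a block encoding to approximate the polar factor is suggested in~\cite[Remark 7.8]{GL}, following~\cite{QR}. We need, in addition, a classical description of the resulting operator that is accurate to second order.

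\begin{lemma}\label{lem:round}
Let $A$ be unitary, and let $\wt A$ be $s$-sparse with $\op{\wt A-A}\le\eta\le1/10$ and $\norm{\wt A-A}_2\le\beta$. From $\wt A$ one can construct, in time $\poly(n,s)$, a circuit $\mathsf B$ that implements $A$ with error $5\eta$. The contraction $B$ that it block-encodes satisfies
\[
\op{B-A}\le3\eta,\quad\norm{B-A}_2\le3\beta,\quad\norm{I-BB^\dagger}_2\le4\eta\beta,\quad\norm{B-B^\circ}_2\le4\eta\beta,
\]
where $B^\circ=(3\wt A-\wt A\wt A^\dagger\wt A)/2$. The Pauli expansion of $B^\circ$ is computable in time $\poly(n,s)$.
\end{lemma}
\begin{proof}
Write $\wt A=L\Sigma R^\dagger$ with singular values $t_i$, and put $e_i=|t_i-1|$. By Mirsky's perturbation inequality~\cite{Bha}, the maximum of the $e_i$ is at most $\eta$ and their root mean square is at most $\beta$. Hence $LR^\dagger$ is within $2\eta$ of $A$ in operator norm and within $2\beta$ in $\norm\cdot_2$.

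Let $m\ge2\sqrt s$ be the least odd integer with this property, and let $\lambda=1/\sin(\pi/2m)$. Then $\lambda\ge2$, and $\lambda\ge1.1\sqrt s$ is at least the $\ell_1$-norm of the coefficients of $\wt A$. A linear combination of unitaries, padded with $I$ and $-I$, therefore block-encodes $\wt A/\lambda$. Singular value transformation by the Chebyshev polynomial $\pm T_m$~\cite{GSLW} uses this circuit or its inverse $m$ times and block-encodes
\[
B=L\sin(\theta(\Sigma))R^\dagger,\qquad\theta(t)=m\arcsin(t/\lambda).
\]
We have $\theta(1)=\pi/2$, and $0\le\theta'\le2$ on $[0,1.1]$. Consequently
\[
0\le1-\sin\theta(t_i)\le2e_i^2,\qquad1-\sin^2\theta(t_i)\le4e_i^2 .
\]
Likewise $0\le1-(3t_i-t_i^3)/2=e_i^2(t_i+2)/2\le2e_i^2$. So $B$ and $B^\circ$ are each within $2\eta^2$ of $LR^\dagger$ in operator norm and within $2\eta\beta$ in $\norm\cdot_2$. The four inequalities follow. Finally, the output component with nonzero ancillas has norm at most $\op{I-B^\dagger B}^{1/2}\le2\eta$, so the implementation error is at most $5\eta$.
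\end{proof}

\section{Finding Large Pauli Coefficients via Chosen Bell States}

In this section, we find all large Pauli coefficients of $U^\dagger gU$ from forward queries. No assumption on $U$ is needed. We first record the Goldreich--Levin algorithm~\cite{GoL} for a noisy oracle. The proof is the usual one, by pairwise independence and an error-correcting code.

\begin{lemma}\label{lem:GL}
Let $f(y)=\sum_xc_x(-1)^{[x,y]}$ map $\F_2^{2n}$ to $[-1,1]$, and suppose each query at $y$ returns an independent sign with mean $f(y)$. There is an algorithm that makes $O(n\theta^{-2}\log(1/\theta\delta))$ nonadaptive queries, runs in time $\poly(n,1/\theta,\log(1/\delta))$, and with probability $1-\delta$ outputs a list $\mathcal L$ with
\[
\{x:|c_x|\ge\theta\}\subseteq\mathcal L\subseteq\{x:|c_x|\ge\theta/2\}.
\]
\end{lemma}
\begin{proof}
Fix a linear code $x\mapsto([x,h_i])_{i\le N}$ of length $N=O(n)$ that is efficiently decodable from a constant fraction $\kappa$ of errors~\cite{Jus}. Let $\ell$ be least with $2^\ell-1\ge2/(\kappa\theta^2)$. Draw $r_1,\dots,r_\ell\in\F_2^{2n}$ uniformly, and set $y_u=\sum_ju_jr_j$ for $u\in\F_2^\ell\setminus\{0\}$. Query every point $y_u+h_i$, and call the answer $Z_{u,i}$. For each $a\in\F_2^\ell$, form the word whose $i$th bit is the sign of the average over $u$ of $(-1)^{a\cdot u}Z_{u,i}$. Decode this word and its complement, and record the results as candidates.

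Fix $x$ with $|c_x|\ge\theta$ and consider $a=([x,r_j])_j$. For each $i$, the variables $(-1)^{[x,y_u]}Z_{u,i}$ are pairwise independent signs with mean $c_x(-1)^{[x,h_i]}$. By Chebyshev's inequality, their average has the wrong sign with probability at most $\kappa/2$. By Markov's inequality, $x$ is recorded with probability at least $1/2$. There are at most $\theta^{-2}$ such $x$, so $O(\log(1/\theta\delta))$ repetitions record them all with probability $1-\delta/2$.

Finally, $O(\theta^{-2}(n+\log(1/\delta)))$ uniform queries give empirical estimates that are within $\theta/4$ of all the $c_x$ with probability $1-\delta/2$. Keep the candidates whose estimate has magnitude at least $3\theta/4$.
\end{proof}

\begin{theorem}\label{thm:heavy}
Let $U$ be any unitary, let $g_1,\dots,g_{2n}$ be nonidentity Hermitian Pauli operators, and put $A_j=U^\dagger g_jU$. With $O(n\tau^{-4}\log(n/\tau\delta))$ forward queries and time $\poly(n,1/\tau,\log(1/\delta))$, one can output sparse vectors $z_j$ such that, with probability $1-\delta$, $\norm{z_j-\wh{A_j}}_\infty\le\tau$ for all $j$.
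\end{theorem}
\begin{proof}
Prepare $\kett{W_y}$, apply $U\otimes U$, and measure in the Bell basis. This measures every $g_j\otimes g_j$ at once. By \cref{fact:bell}, the $j$th outcome is a sign with mean
\[
f_j(y)=\braa{W_y}A_j\otimes A_j\kett{W_y}=\sum_x(-1)^{q(x)}\wh{A_j}(x)^2\,(-1)^{[x,y]} .
\]
Apply \cref{lem:GL} to each $f_j$, with $\theta=\tau^2$ and failure probability $\delta/4n$. The queries are nonadaptive, so one set of experiments serves all $j$. The resulting list $\mathcal L_j$ contains every $x$ with $|\wh{A_j}(x)|\ge\tau$. It has at most $2/\tau^2$ elements, since $\norm{A_j}_2=1$, and it omits $0$, since $A_j$ is traceless.

For $x\in\mathcal L_j$, estimate $\wh{A_j}(x)=\langle g_j,UW_xU^\dagger\rangle$ to within $\tau$ by \cref{fact:direct}. Set the other entries of $z_j$ to zero. There are $O(n/\tau^2)$ estimates, each costing $O(\tau^{-2}\log(n/\tau\delta))$ queries.
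\end{proof}

\section{Learning \texorpdfstring{$k$}{k}-Pauli Dimensionality With the Inverse}

In this section, we remove the factor $k$ when $U^\dagger$ is available. We use Jordan's gradient algorithm~\cite{Jor}, which was applied to tomography in~\cite{vACGN}. Our modification is an initial wavefunction supported in an operator-norm ball. We bound only the number of queries here.

\begin{lemma}\label{lem:bump}
There is a Lipschitz function $\varphi_1$ on $\C^{\ell\times\ell}\cong\mathbb R^{2\ell^2}$, supported on $\{X:\op X\le\eps\}$, with $\int\varphi_1^2=1$ and $\int|\nabla\varphi_1|^2=O(\ell^3/\eps^2)$.
\end{lemma}
\begin{proof}
Let $h^2$ be the density of $2\ell^2$ independent centered Gaussians with standard deviation $\sigma=\eps/(16\sqrt\ell)$. Then $\int|\nabla h|^2=\ell^2/(2\sigma^2)$. A real standard Gaussian $\ell\times\ell$ matrix has expected norm at most $2\sqrt\ell$~\cite{Ver}. Under $h^2$ we therefore have $\E\op X\le\eps/4$, so $\op X\le\eps/2$ with probability at least $1/2$.

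Let $\omega(X)=\min\{1,\max\{0,2-2\op X/\eps\}\}$, which is $(2/\eps)$-Lipschitz. Then $\int(h\omega)^2\ge1/2$ and $\int|\nabla(h\omega)|^2\le\ell^2/\sigma^2+8/\eps^2$. Normalize $h\omega$.
\end{proof}

\begin{theorem}\label{thm:dimension}
A unitary of Pauli dimension at most $k$ can be learned to diamond distance $\eps$, with probability $1-\delta$, from $O(2^k\log(1/\delta)/\eps)$ uncontrolled queries to $U$ and $U^\dagger$.
\end{theorem}
\begin{proof}
By standard amplification~\cite[Proposition 2.4]{HKOT}, it suffices to reach distance $O(\eps)$ with probability $0.9$, for $\eps\le1/10$.

We first reduce to block-diagonal form as in~\cite[Section 5]{GL}. Their Corollary 5.4, applied to $\kett U$ in the Bell basis, uses $O(k\log(2k)2^{k/2}/\eps)=O(2^k/\eps)$ queries. With probability $0.99$, it finds a subspace $T$, spanned by elements of $\supp(U)$, such that $U_T=\sum_{x\in T}\wh U(x)W_x$ satisfies $\norm{U-U_T}_2^2\le\eps^22^{-k}$. Thus $\op{U-U_T}\le\eps$. After conjugation by a known Clifford, the span of $\{W_x:x\in T\}$ is the algebra $I\otimes\bigoplus_{i=1}^N\C^{\ell\times\ell}$, where $N\ell^2=|T|\le2^k$.

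Next we fix a phase reference. Project $O(2^k)$ copies of $\kett U$ onto the Bell states labeled by $T$, and run pure-state tomography to constant accuracy. With probability $0.99$, this gives an element $R$ of the algebra with $\norm R_2=1$ such that $\kappa=\langle U,R\rangle$ has $|\kappa|\ge1/2$. Let $u\in\mathbb R^M$, $M=2N\ell^2$, list the real and imaginary parts of the entries of the blocks of $\kappa U_T$. We will estimate $u$.

For $v\in\mathbb Z^M$, let $C_v$ be the element of the algebra with coordinates $v$. Then $\norm{C_v}_2=|v|/\sqrt{N\ell}$ and $v\cdot u=N\ell\,\mathrm{Re}(\langle C_v,U\rangle\langle U,R\rangle)$. For a cutoff $\Lambda$ and $0<|v|\le\Lambda$, this reads
\[
v\cdot u=\Lambda\sqrt{N\ell}\;a(v),\qquad a(v)=\frac{|v|}{\Lambda}\,\mathrm{Re}\Big(\frac{\langle C_v,U\rangle}{\norm{C_v}_2}\,\langle U,R\rangle\Big).
\]
Set $a(0)=0$. Conjugating a known block encoding of $\ket\Phi\!\bra\Phi$ by $U$ block-encodes $\kett U\braa U$ with two queries. Controlling this circuit does not require controlling $U$. Place it between the known state preparations for $\kett R$ and $\kett{C_v}/\norm{C_v}_2$, scale by $|v|/\Lambda$, and average with the adjoint. This block-encodes $\sum_va(v)\ket v\!\bra v$ with $O(1)$ queries. Hamiltonian simulation for time $t\ge1$ and constant error uses a block encoding $O(t)$ times~\cite{LC,GSLW}. So we can apply $\ket v\mapsto e^{-iv\cdot u}\ket v$, with error $0.01$, using $O(\Lambda\sqrt{N\ell})$ queries.

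Let $\varphi=\varphi_1^{\otimes N}$, with $\varphi_1$ from \cref{lem:bump}, and view it on the torus $[-\pi,\pi)^M$. Expand $\varphi=\sum_v\varphi_ve_v$ in the orthonormal basis $e_v(X)=(2\pi)^{-M/2}e^{iv\cdot X}$. By Parseval's identity,
\[
\sum_v|v|^2|\varphi_v|^2=\int|\nabla\varphi|^2=O(N\ell^3/\eps^2).
\]
Hence, for some $\Lambda=O(\sqrt{N\ell^3}/\eps)$, the normalized restriction of $\sum_v\varphi_v\ket v$ to $|v|\le\Lambda$ is within $0.02$ of the full vector. Prepare this restriction and apply the phases, at a cost of $O(N\ell^2/\eps)=O(2^k/\eps)$ queries. Then perform the measurement whose outcome density on $\sum_v\psi_v\ket v$ is $|\sum_v\psi_ve_v(X)|^2$.

The measured state is within $0.03$ of one with outcome density $\varphi(X-u)^2$. The support of this density does not wrap around the torus, since its coordinates are at most $1+2\eps$ in magnitude. With probability at least $0.99$, the outcome, read as a matrix, therefore satisfies $\op{X-\kappa U_T}\le\eps$. Then $X/|\kappa|$ is within $4\eps$ of $U$ up to phase, and its polar factor is within $8\eps$.
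\end{proof}

This matches the lower bound $\Omega(2^k/\eps)$ of~\cite[Corollary 10.3]{GL}, which allows inverse queries.

\section{Learning \texorpdfstring{$s$}{s}-Pauli Sparsity Without the Inverse}

In this section, we obtain Heisenberg scaling for sparse unitaries. The bootstrap of~\cite{HKOT} does not apply directly, because powers of a sparse matrix need not be sparse. We instead use powers small enough that the first-order term, which is sparse after a known correction, dominates.

\begin{theorem}\label{thm:sparse}
Let $U$ be an $s$-sparse unitary. With $O(s^2\log(s/\delta)/\eps)$ forward queries and time $\poly(n,s,1/\eps,\log(1/\delta))$, one can output an $s$-sparse matrix $\wt U$ and a circuit of size $\poly(n,s)$ with the following guarantee. With probability $1-\delta$, there is a phase $\phi$ such that $\op{\wt U-e^{i\phi}U}\le\eps$ and the circuit implements $e^{i\phi}U$ with error $\eps$.
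\end{theorem}
\begin{proof}
Let $c>0$ be a small absolute constant; the constants in the error estimates below do not depend on $c$. Suppose we have an $s$-sparse $\wt U$ with $\norm{\wt U-U}_2\le\gamma\le c/\sqrt s$, for some choice of the global phase of $U$. We show how to halve $\gamma$. Put $\eta=2\sqrt s\gamma$ and $p=\lfloor c/(\sqrt s\gamma)\rfloor$, and take $\mathsf B,B,B^\circ$ from \cref{lem:round} with $\beta=\gamma$. Write
\[
K=B^\dagger U=I+E,\qquad\mu=\langle I,E\rangle,\qquad\kappa=\langle I,K^p\rangle .
\]
Then $\op E\le3\eta$ and $|\mu|\le\norm E_2\le3\gamma$.

Apply the block encoding of $K^p$ to half of $\ket\Phi$. Record coherently in a qubit whether the result is orthogonal to $\ket\Phi$, and apply $\mathsf B$ controlled on that qubit. The component with all ancillas zero is
\[
\kappa\ket0\ket\Phi+\ket1\kett F,\qquad F=B(K^p-\kappa I).
\]
Compute the OR of the ancillas into a flag, discard the ancillas, and rotate the Bell basis to the computational basis. The resulting state $\sigma$ of the flag, the qubit, and the label satisfies $v(x):=\bra{0,1,x}\sigma\ket{0,0,0}=\bar\kappa\wh F(x)$.

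We now estimate $F$, with all errors in $\norm\cdot_2$. We have $K^p-I-pE=\sum_{i<p}(K^i-I)E=O(p^2\eta\gamma)$. Taking traceless parts gives $K^p-\kappa I=p(E-\mu I)+O(p^2\eta\gamma)$. Also $BE=BB^\dagger U-B=U-B+O(\eta\gamma)$ and $\mu B=\mu U+O(\gamma^2)$. Hence
\[
B^\circ+F/p=(1-\mu)U+O(p\eta\gamma).
\]
The same holds with $\bar\kappa F$ in place of $F$, since $|\kappa-1|\le3p\eta$ and $\norm F_2\le\norm{K^p-I}_2\le3p\gamma$. Moreover,
\[
1+2\,\mathrm{Re}\,\mu+\norm E_2^2=\norm K_2^2=\langle I,BB^\dagger\rangle=1-O(\eta\gamma),
\]
so $\mathrm{Re}\,\mu=O(\eta\gamma)$ and $1-\mu$ is within $O(\eta\gamma)$ of a phase $e^{i\phi}$. As $p\eta\le2c$, for small enough $c$ we obtain $\norm{\wh{B^\circ}+v/p-e^{i\phi}\wh U}_2\le\gamma/8$.

Use \cref{lem:column} to find $\wt v$ with $\norm{\wt v-v}_\infty\le p\gamma/(12\sqrt s)=\Theta(1/s)$. By \cref{lem:truncate}, the $s$ largest entries of $\wh{B^\circ}+\wt v/p$ are within $\gamma/2$ of $e^{i\phi}\wh U$. With failure probability $\delta'$, this round costs $O(ps^2\log(s/\delta'))$ queries.

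To start, apply sparse state tomography~\cite[Lemma 7.3]{GL} to $\kett U$ in the Bell basis. It returns an $s$-sparse estimate with error $\gamma_0=c/\sqrt s$, up to phase, from $O((s+\log(1/\delta))/\gamma_0^2)$ queries. Then run rounds $r=0,\dots,R-1$, where $R=\lceil\log_2(1/\eps)\rceil$, with $\delta'=2^{r-R-1}\delta$. Round $r$ has $p=2^r$, so the total cost is $O(s^2\log(s/\delta)/\eps)$. At the end $\eta\le2c\eps$, and \cref{lem:round} provides the circuit.
\end{proof}

\section{A Framework for Learning Without the Inverse}

We now prove \cref{thm:intro-main}. After dropping phases and redundant elements, a generating set consists of Hermitian Pauli operators $g_1,\dots,g_{2n}$ whose labels form a basis of $\F_2^{2n}$. We write $A_j=U^\dagger g_jU$, and we assume that there are unknown $s$-sparse matrices $S_j$ with
\begin{equation}\label{eq:promise}
\op{A_j-S_j}\le\nu\qquad\text{for all }j.
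\end{equation}
The hypothesis of~\cite{GL} is the case $\nu=0$.

\subsection{Compiling an Approximate Inverse}

As in~\cite{HLB,GL}, we obtain $U^\dagger\otimes U$ by conjugating a swap. We implement the swap in the Bell basis, which makes the error independent of the choice of generators.

\begin{lemma}\label{lem:compile}
Given circuits that implement each $A_j$ with error $\xi$, one can efficiently construct a circuit that implements $U^\dagger\otimes U$ with error $4n\xi$.
\end{lemma}
\begin{proof}
By \cref{fact:bell}, the eigenvalues of the $2n$ commuting operators $g_j\otimes g_j$ on $\kett{W_y}$ determine $y$ through an invertible linear system. Thus $\mathrm{SWAP}$ has the following exact implementation. Write these eigenvalues into $2n$ ancillas by Hadamard tests, apply the phase $(-1)^{q(y)}$, and undo the tests.

This circuit touches the first register only through $4n$ controlled-$g_j$ gates. Replacing them by controlled-$A_j$ gates implements
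\[
(U^\dagger\otimes I)\,\mathrm{SWAP}\,(U\otimes I)=(U^\dagger\otimes U)\,\mathrm{SWAP}.
\]
Precede this by a swap, and substitute the given circuits for the $A_j$. The $4n$ errors add.
\end{proof}

\subsection{Bootstrapping to Heisenberg Scaling}

The following experiment amplifies the error in our estimate of one operator $A_j$. The queries to $U$ are not controlled.

\begin{algorithm}[H]
\caption{Comparing $U$ with $gUB$}\label{alg:compare}
\DontPrintSemicolon
\KwIn{A generator $g$, circuits $\mathsf B\approx U^\dagger gU$ and $\mathsf D\approx U^\dagger\otimes U$, and an integer $p$}
\KwOut{One copy of a $(2n+2)$-qubit state $\sigma$}
Prepare a control qubit in $\ket+$, and prepare $\ket\Phi$ on registers $1,1'$ and on registers $2,2'$.\;
\For{$i=1,\dots,p$}{
Apply controlled-$\mathsf B$, then $U$, then controlled-$g$ to register $1$.\;
Apply $\mathsf D$ to registers $1,2$.\;
}
Apply a Hadamard gate to the control, and then controlled-$\mathsf B$ to register $1$.\;
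Compute into a flag the OR of all ancillas (each use of $\mathsf B$ or $\mathsf D$ has fresh ones).\;
Rotate the Bell basis of registers $1,1'$ to the computational basis.\;
\Return the flag, the control, and registers $1,1'$.
\end{algorithm}

\begin{lemma}\label{lem:round-halve}
Let $c_0=10^{-4}$ and $100\nu\le\gamma\le c_0/(n\sqrt s)$. Suppose we are given $s$-sparse matrices $\wt A_j$ with $\norm{\wt A_j-S_j}_2\le\gamma$ for all $j$. With $O(n^2s^{3/2}\gamma^{-1}\log(ns/\delta))$ forward queries and time $\poly(n,s,1/\gamma,\log(1/\delta))$, one can find $s$-sparse matrices that, with probability $1-\delta$, satisfy the same bounds with $\gamma/2$.
\end{lemma}
\begin{proof}
Set
\[
\eta=2\sqrt s\gamma,\qquad\rho=23n\eta,\qquad p=\lfloor c_0/(n\sqrt s\gamma)\rfloor\ge1,
\]
so that $\eta\le2c_0$ and $p\rho\le46c_0$. By \eqref{eq:promise}, $\op{\wt A_j-A_j}\le\sqrt{2s}\gamma+\nu\le\eta$ and $\norm{\wt A_j-A_j}_2\le2\gamma$. \Cref{lem:round} gives circuits $\mathsf B_j$, and \cref{lem:compile} combines them into a circuit $\mathsf D$ that implements $U^\dagger\otimes U$ with error $20n\eta$. Let $D$ be the contraction it block-encodes.

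Fix $j$ and drop it from the notation. With $\Delta=A-B$, \cref{lem:round} gives
\[
\op\Delta\le3\eta,\qquad\norm\Delta_2\le6\gamma,\qquad\norm{B-B^\circ}_2\le8\eta\gamma .
\]
One pass through the loop of \cref{alg:compare} block-encodes $K_b$ on registers $1,2$ when the control is $b$, where
\[
K_0=D(U\otimes I),\qquad K_1=D(gUB\otimes I)=K_0(AB\otimes I).
\]
The last equality uses $gU=UA$. Both are contractions within $\rho$ of $J=I\otimes U$ in operator norm. After the last controlled-$\mathsf B$, the component with all ancillas zero is $\ket0\kett{F_0}+\ket1\kett{F_1}$, where
\[
F_0=\tfrac12(K_0^p+K_1^p),\qquad F_1=\tfrac12(B\otimes I)(K_0^p-K_1^p).
\]
Clearly $\norm{F_0-I\otimes U^p}_2\le p\rho$. Since $A^2=I$, we have $K_0-K_1=K_0(A\Delta\otimes I)$, and so
\[
K_0^p-K_1^p=\sum_{i=0}^{p-1}K_0^{p-i}\,(A\Delta\otimes I)\,K_1^i .
\]
Replacing every $K_0$ and $K_1$ by $J$ changes each summand by at most $p\rho\norm\Delta_2$ in $\norm\cdot_2$, and turns it into $A\Delta\otimes U^p$. Together with $\op{BA-I}\le\rho$, this gives
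\begin{equation}\label{eq:signal}
\norm{F_1-\tfrac p2\,\Delta\otimes U^p}_2\le p^2\rho\norm\Delta_2 .
\end{equation}

The unknown factor $U^p$ occurs in both branches, so discarding it preserves their interference. To see this, write $F_b=\sum_xW_x\otimes F_{b,x}$. The output state satisfies
\[
v(x):=\bra{0,1,x}\sigma\ket{0,0,0}=\langle F_{0,0},F_{1,x}\rangle,
\]
and therefore
\[
v(x)-\tfrac p2\wh\Delta(x)=\big\langle F_{0,0},\,F_{1,x}-\tfrac p2\wh\Delta(x)U^p\big\rangle+\tfrac p2\wh\Delta(x)\,\big\langle F_{0,0}-U^p,\,U^p\big\rangle .
\]
Here $\norm{F_{0,0}}_2\le1$ and $\norm{F_{0,0}-U^p}_2\le p\rho$. Take Euclidean norms over $x$. By Cauchy--Schwarz and \eqref{eq:signal}, the first term contributes at most $p^2\rho\norm\Delta_2$, and the second at most half of that. Hence
\[
\norm{\tfrac2pv-\wh\Delta}_2\le3p\rho\norm\Delta_2\le828c_0\gamma .
\]
Since $B+\Delta=A$, we conclude that
\[
\norm{\wh{B^\circ}+\tfrac2pv-\wh S}_2\le8\eta\gamma+828c_0\gamma+\nu\le\gamma/8 .
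\]

Use \cref{lem:column} to find $\wt v$ with $\norm{\wt v-v}_\infty\le\tau:=p\gamma/(24\sqrt s)=\Theta(1/ns)$, with failure probability $\delta/2n$. Let the new estimate consist of the $s$ largest entries of $\wh{B^\circ}+2\wt v/p$. By \cref{lem:truncate}, its distance from $S$ is at most $2(\gamma/8+2\sqrt{2s}\,\tau/p)\le\gamma/2$. Each of the $2n$ generators needs $O(n^2s^2\log(ns/\delta))$ copies of $\sigma$, and each copy costs $p$ queries.
\end{proof}

\subsection{The Framework}

We use the parameters $\gamma_0=c_0/(n\sqrt s)$ and $\tau_0=\gamma_0/(8\sqrt s)=\Theta(1/ns)$ here and in the next section.

\begin{theorem}[Inverse-free learning from a generating set]\label{thm:main}
Suppose \eqref{eq:promise} holds with $\nu\le10^{-7}\eps/(n\sqrt s)$. There is an algorithm that, with probability at least $1-\delta$, outputs a circuit of size $\poly(n,s)$ implementing $U^\dagger\otimes U$ with error $\eps/2$. Moreover:
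\begin{itemize}
\item Running the circuit with $\ket{0^n}$ in the first register, and keeping only the second, gives a channel within $\eps$ of $U$ in diamond distance.
\item The algorithm makes $O\big((n^3s^2/\eps+n^5s^4)\log(ns/\delta)\big)$ forward queries and no others.
\item The algorithm runs in time $\poly(n,s,1/\eps,\log(1/\delta))$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply \cref{thm:heavy} with accuracy $\tau_0$ and failure probability $\delta/2$, and truncate each $z_j$ to $s$ entries. This costs $O(n^5s^4\log(ns/\delta))$ queries. By \cref{lem:truncate}, the results are within $2(\nu+\sqrt{2s}\,\tau_0)\le\gamma_0$ of the $S_j$.

Let $R=\lceil\log_2(1/\eps)\rceil$ and $\gamma_r=2^{-r}\gamma_0$. The bound on $\nu$ ensures that $100\nu\le\gamma_R$. For $r=0,\dots,R-1$, apply \cref{lem:round-halve} with $\gamma=\gamma_r$ and failure probability $2^{r-R-1}\delta$. These rounds use
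\[
\sum_{r<R}O\big(2^rn^3s^2(\log(ns/\delta)+R-r)\big)=O(n^3s^2\log(ns/\delta)/\eps)
\]
queries. Applying \cref{lem:round,lem:compile} to the final estimates gives a circuit with error $40n\sqrt s\,\gamma_R\le\eps/2$.
\end{proof}

If one wants an $n$-qubit unitary as output and does not mind the running time, take any $V$ for which $V^\dagger\otimes V$ is within $\eps$ of the block-encoded matrix. Such a $V$ exists and is $O(\eps)$-close to $U$ in diamond distance.

Only the first step of the algorithm is sensitive to the direction of conjugation.

\begin{proposition}\label{prop:mirror}
Suppose instead that each $Ug_jU^\dagger$ is $s$-sparse. Suppose also that we are given lists $\mathcal L_j$, of total size $\Lambda$, such that $\mathcal L_j$ contains every $x$ with $|\langle W_x,Ug_jU^\dagger\rangle|\ge\tau_0$. Then a circuit as in \cref{thm:main} can be found with $\poly(n,s,\Lambda)\log(1/\delta)/\eps$ forward queries and time $\poly(n,s,\Lambda,1/\eps,\log(1/\delta))$.
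\end{proposition}
\begin{proof}
We run the algorithm for $U^T$, whose evolved generators $\overline Ug_jU^T=\pm(Ug_jU^\dagger)^T$ are $s$-sparse. Their coefficients agree with those of $Ug_jU^\dagger$ up to known signs. So we can replace \cref{thm:heavy} by applying \cref{fact:direct} to the entries of the lists.

In \cref{alg:compare}, we use $(K_b^p\otimes I)\ket\Phi=(I\otimes(K_b^T)^p)\ket\Phi$ and run the transposed loop on registers $1',2'$. The transpose of a known circuit block-encodes the transposed matrix, and each query to $U^T$ becomes a query to $U$. The component with all ancillas zero is unchanged, and so is the analysis. The output implements $\overline U\otimes U^T$. Take the complex conjugate of every gate and exchange the registers.
\end{proof}

\section{Applications}

Following~\cite{GL}, a unitary $C$ has \emph{Clifford nullity} at most $t$ if there is a subspace $S\subseteq\F_2^{2n}$ of codimension at most $t$ such that $CW_uC^\dagger=\pm W_{Mu}$ for all $u\in S$. The map $M$ is necessarily linear and injective, so $C^\dagger$ has the same property. A Clifford circuit with $t$ extra single-qubit gates has nullity at most $2t$~\cite[Section 9.2]{GL}.

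For any $x$, the operator $CW_xC^\dagger$ commutes or anticommutes with each $W_{Mu}$. Its support therefore lies in an affine subspace of size at most $2^t$. Thus conjugation by $C$ or $C^\dagger$ multiplies sparsity by at most $2^t$.

\subsection{Circuits That Begin With a Near-Clifford Layer}

\begin{corollary}\label{cor:applications}
The following unitaries can be learned to diamond distance $\eps$ from forward queries.
\begin{enumerate}
\item $U=QC$, where $Q$ has depth $d$ and $C$ has nullity $t$, within the bounds of \cref{thm:main} for $s=2^{2^{d+1}+t}$.
\item $U=FC$, where $F$ is a matchgate circuit and $C$ is Clifford, in polynomial time with $O((n^5/\eps+n^9)\log(n/\delta))$ queries.
\item $U=e^{-iH}C$, where $C$ is Clifford and $H$ is a nearest-neighbor Hamiltonian on a line whose terms have norm at most $h=O(\log n)$, in time $\poly(n,1/\eps,\log(1/\delta))$.
\end{enumerate}
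\end{corollary}
\begin{proof}
For the first item, use the generators $X_i,Z_i$. Each $Q^\dagger gQ$ acts on at most $2^d$ qubits, so $U^\dagger gU$ is $s$-sparse. For the second, use the $2n$ Majorana operators. Conjugation by $F$ preserves their linear span, so $s=2n$.

For the third, use $X_i,Z_i$ again. By the Lieb--Robinson bound~\cite{HHKL}, $e^{iH}ge^{-iH}$ is within $(Kh)^r/r!$ in operator norm of an operator on $2r+1$ qubits, for an absolute constant $K$. For $r\ge8eKh$, this gives \eqref{eq:promise} with $s=4^{2r+1}$ and $\nu\le8^{-r}$. The hypothesis of \cref{thm:main} then holds for some $r=O(h+\log(n/\eps))$.
\end{proof}

\subsection{Circuits That End With a Near-Clifford Layer}

For $U=CQ$, it is the operators $UgU^\dagger$ that are sparse, so we must supply the lists in \cref{prop:mirror}. We do this by guessing local observables that $U$ maps almost exactly to single Pauli operators. The resulting parity equations have so little noise that Gaussian elimination solves them.

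\begin{theorem}\label{thm:CQ}
Let $U=CQ$, where $Q$ has depth $d$ and $C$ has nullity $t$. Put $s=2^{2^{d+1}+t}$ and $w=2^d(t+1)$. Then $U$ can be learned to diamond distance $\eps$ from forward queries, with probability $1-\delta$, in time $(ns)^{O(w)}\poly(1/\eps,\log(1/\delta))$.
\end{theorem}
\begin{proof}
Use the generators $X_i,Z_i$, for which $UgU^\dagger$ is $s$-sparse, and set $\zeta=\tau_0/(24n)$. Each randomized step below is repeated often enough for a union bound.

Let $S$ and $M$ witness the nullity of $C$. Putting a basis of $S$ in reduced echelon form shows that $S$ is spanned by nonzero labels $u$ of weight at most $t+1$. For these labels, $Q^\dagger W_uQ=\pm U^\dagger W_{Mu}U$ depends on at most $w$ gates of $Q$. Enumerate $u$, the positions of $w$ gates, and a $(\zeta/2w)$-net for each gate. This produces a set $\mathcal A$ of $(ns)^{O(w)}$ traceless Hermitian unitaries, with circuits, such that each $Q^\dagger W_uQ$ is within $\zeta$ of a member in operator norm.

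For $A\in\mathcal A$, put $A'=UAU^\dagger$. Prepare $(I+b_1A)/2^n$ and $(I+b_2A)/2^n$ with independent uniform signs, apply $U$ to both, and measure in the Bell basis. The outcome $y$ is uniform, and $\E[b_1b_2\mid y]=\braa{W_y}A'\otimes A'\kett{W_y}$. By \cref{fact:bell}, for every $z$,
\begin{equation}\label{eq:parity}
\E\big[b_1b_2(-1)^{q(z)+[z,y]}\big]=\wh{A'}(z)^2 .
\end{equation}
If $A'$ is within $\zeta$ of $\pm W_z$, then $\wh{A'}(z)^2\ge1-\zeta^2$. In that case the equation $b_1b_2=(-1)^{q(z)+[z,y]}$ fails with probability at most $\zeta^2/2$. Treating $q(z)$ as one more unknown, Gaussian elimination on $2n+10$ samples finds $z$ with probability at least $1/2$.

For each pair $(A,z)$ found in this way, estimate $\wh{A'}(z)$ to within $\zeta^2$ by \cref{fact:direct}. Keep the pair if the estimate has magnitude at least $1-2\zeta^2$. The kept labels include every $Mu$ above, so they span a subspace of codimension at most $t$. Every kept pair has $|\wh{A'}(z)|\ge1-3\zeta^2$, and so $\norm{A\mp U^\dagger W_zU}_2\le3\zeta$ for one choice of sign. Select kept pairs $(A^{(i)},z_i)$ whose labels form a basis of this subspace, and let $O_i=U^\dagger W_{z_i}U$.

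Fix a generator $g$. We have
\[
(U\otimes\overline U)\kett g=\kett{UgU^\dagger},\qquad(W_z\otimes W_z^T)\kett{W_x}=(-1)^{[x,z]}\kett{W_x}.
\]
Hadamard tests of the commuting observables $O_i\otimes O_i^T$ on $\kett g$ therefore return the syndrome $([x,z_i])_i$, where $x$ is drawn with probability $\langle W_x,UgU^\dagger\rangle^2$.

We run this circuit with $A^{(i)}$ in place of $O_i$, which takes no queries. Postpone the final Hadamard gates to the end. At every stage, the ideal state is then a superposition over control strings of states $\kett V$ with $V$ unitary. Since $\norm{O_iVO_i-A^{(i)}VA^{(i)}}_2\le6\zeta$, a hybrid argument shows that the two final states differ by at most $12n\zeta=\tau_0/2$. So if $|\langle W_x,UgU^\dagger\rangle|\ge\tau_0$, the syndrome of $x$ appears with probability at least $\tau_0^2/4$.

Thus $O(\tau_0^{-2}\log(ns/\delta))$ runs reveal all such syndromes. Each syndrome has at most $2^t$ solutions $x$, and we list them all. \Cref{prop:mirror} completes the proof.
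\end{proof}

\begin{remark}\label{rem:CQ-queries}
If only queries are counted, no guessing is needed. Apply \eqref{eq:parity} with $A=g_j$. Then $O(\tau_0^{-4}(n+\log(1/\delta)))$ samples estimate all squared coefficients of $Ug_jU^\dagger$ to within $\tau_0^2/4$. Exhaustive search over the $4^n$ labels gives lists of size $O(\tau_0^{-2})$. By \cref{prop:mirror}, $\poly(n,s)\log(1/\delta)/\eps$ forward queries therefore suffice whenever the operators $Ug_jU^\dagger$ are $s$-sparse.
\end{remark}

\section{Lower Bounds}

In this section, we show that forward queries cannot match \cref{thm:dimension}, even for diagonal unitaries on a known set of qubits. We use the polynomial method~\cite{BBCMW} together with an uncertainty principle for holomorphic polynomials. Norms of functions are $L^2$ norms for the uniform probability measure on the circle or torus. We write $f_{\le M}$ for the part of $f$ of degree at most $M$. Fix $0<w\le1/14$, and let $\chi$ be the indicator of the arc $\{e^{i\theta}:|\theta|\le w\}$.

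The first lemma is a form of the classical two-constants estimate.

\begin{lemma}\label{lem:uncertainty}
Every polynomial $f(z)$ with $\norm f\le1$ satisfies $\norm{(1-\chi)f}^2\ge e^{-56wM}\norm{f_{\le M}}^4/16$ for all $M\ge0$.
\end{lemma}
\begin{proof}
Assume $f\ne0$. Let $\xi=\norm{(1-\chi)f}\in(0,1]$ and $L=4\log(1/\xi)$, and define
\[
\Gamma(z)=\exp\Big(-\frac{Lw}{1+w-z}\Big).
\]
This function is holomorphic near the closed disc, and $|\Gamma|\le1$ on the disc. On the arc, $1+w-z$ has real part at least $w$ and modulus at most $2w$, so $|\Gamma|\le e^{-L/4}=\xi$ there. Hence $\norm{\Gamma f}\le2\xi$.

On the circle of radius $r=1-7w\ge e^{-14w}$, we have $|1+w-z|\ge8w$, so $|1/\Gamma|\le e^{L/8}=\xi^{-1/2}$. The $L^2$ means of a holomorphic function increase with the radius. Therefore
\[
r^M\norm{f_{\le M}}\le\norm{f(r\,\cdot)}\le\xi^{-1/2}\norm{(\Gamma f)(r\,\cdot)}\le\xi^{-1/2}\norm{\Gamma f}\le2\xi^{1/2}.
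\]
Raise both sides to the fourth power.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $m\ge2$, and let $f(z_1,\dots,z_m)$ be a polynomial of total degree at most $T\le m\log m/(896w)$. Then $\norm{\chi^{\otimes m}f}^2\le e^{-\sqrt m/1000}\norm f^2$.
\end{lemma}
\begin{proof}
Let $M=\log m/(112w)$ and $\lambda=1/(250M\sqrt m)$. Define $(\mathcal Rh)(z)=h(e^{-\lambda}z)$ on univariate polynomials. For $\norm h=1$,
\[
1-\norm{\chi\mathcal Rh}^2=\big(1-\norm{\mathcal Rh}^2\big)+\norm{(1-\chi)\mathcal Rh}^2 .
\]
If $\norm{h_{\le M}}^2\le1/2$, the first term is at least $(1-e^{-2\lambda M})/2\ge\lambda M/2=1/(500\sqrt m)$. Otherwise $\norm{(\mathcal Rh)_{\le M}}^2\ge e^{-2\lambda M}/2\ge1/4$, and by \cref{lem:uncertainty} the second term is at least $1/(256\sqrt m)$. In both cases we get $\op{\chi\mathcal R}^2\le1-1/(500\sqrt m)$.

Now write $f=\mathcal R^{\otimes m}h$. The degree bound gives $\norm h\le e^{\lambda T}\norm f$. Operator norms multiply under tensor products, so
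\[
\norm{\chi^{\otimes m}f}^2\le\exp\big(2\lambda T-\sqrt m/500\big)\norm f^2 .
\]
Finally, $T\le mM/8$ implies $2\lambda T\le\sqrt m/1000$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$, $m=2^k-1$, and $\eps\le1/28$. Consider an algorithm that makes at most $m\log m/(1792\eps)$ queries to $U$ or controlled-$U$ and outputs a classical description of a channel. For some $U$ of Pauli dimension at most $k$, the output is $\eps$-close to $U$ in diamond distance with probability at most $e^{-\sqrt m/1000}$. In particular, for all sufficiently large $k$, success probability $2/3$ requires $\Omega(k2^k/\eps)$ queries.
\end{theorem}
\begin{proof}
Let $U_\theta=I^{\otimes(n-k)}\otimes\mathrm{diag}(1,e^{i\theta_1},\dots,e^{i\theta_m})$, with $\theta$ uniformly random. Its Pauli dimension is at most $k$. On the input $(\ket0+\ket j)/\sqrt2$, the $(j,0)$ entry of the output density matrix is $e^{i\theta_j}/2$. A channel that is $\eps$-close to $U_\theta$ reproduces this entry to within $\eps/2$, because a traceless Hermitian matrix has operator norm at most half its trace norm. The argument of the entry then determines $\theta_j$ to within $\arcsin\eps\le w:=2\eps$. So each possible output is correct only when $\theta$ lies in one translate of the box $[-w,w]^m$.

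Purify the algorithm and defer its measurements. After $T$ queries, the amplitude $f_\omega$ of each final basis state $\omega$ is a polynomial of total degree at most $T$ in the variables $z_j=e^{i\theta_j}$. No negative powers occur, because there are no inverse queries. Translating $\theta$ preserves this class of polynomials, so \cref{lem:tensor} applies to the box associated with $\omega$. The success probability, averaged over $\theta$, is therefore at most
\[
e^{-\sqrt m/1000}\sum_\omega\norm{f_\omega}^2=e^{-\sqrt m/1000}.\qedhere
\]
\end{proof}

This matches the $O(k2^k/\eps)$ forward-query algorithm of~\cite[Corollary 6.5]{GL} and completes the proof of \cref{thm:intro-primitives}.

\end{document}
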